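\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{An asymptotically exact sparse Hanson--Wright inequality\\ and its sparsity threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a factor $1+o(1)$, the extreme quantiles of an arbitrary quadratic form in independent sparse variables $\delta_i\zeta_i$. Here $\delta_i\sim\mathrm{Bernoulli}(p_i)$, and $\zeta_i$ is symmetric with a Weibull-type tail of exponent $1\le\alpha<2$. The quantile at level $e^{-r}$ is the value of an explicit deterministic problem, in which a shift of the mean competes with a Gaussian change of the covariance. The error is uniform in the dimension, the matrix and the sparsity parameters, provided that $\log(e/\min_ip_i)=o(\sqrt r)$. For $1<\alpha<2$ the scale $\sqrt r$ is optimal: beyond it the formula can be wrong by an unbounded factor. The formula also fails at $\alpha=2$. Applications include the best constants in the sparse Hanson--Wright inequality and the exact upper tail of the length of a projection.
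\end{abstract}

\section{Introduction}

Let $\xi\in\R^n$ have independent centered entries, let $A=(a_{ij})$ be symmetric, and put
\[
S=\xi^\top A\xi-\E\xi^\top A\xi .
\]
For sub-gaussian entries, the inequality of Hanson and Wright \cite{HW,RV} says that $|S|\lesssim\sqrt r\|A\|_F+r\|A\|$ with probability at least $1-2e^{-r}$. For entries with log-concave tails, Lata{\l}a \cite{La99} found the order of magnitude of all moments of diagonal-free forms. See \cite{AL} and the recent work of Meller \cite{Me} for higher degrees and for variables with regular moment growth.

The constants in these results depend on a regularity parameter, which degenerates for sparse entries $\xi_i=\delta_i\zeta_i$ with $\delta_i\sim\mathrm{Bernoulli}(p_i)$. Zhou \cite{Zh} treated this model for sub-gaussian $\zeta_i$, and He, Wang and Zhu \cite{HWZ} for $\alpha$-sub-exponential $\zeta_i$. Dai, He, Wang and Zhu \cite{DHWZ} then proved that, for $0<\alpha\le2$ and with probability at least $1-2e^{-r}$,
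\begin{equation}\label{source}
|S|\lesssim\sqrt r\Big(\sum_ia_{ii}^2p_i+\sum_{i\ne j}a_{ij}^2p_ip_j\Big)^{1/2}+r^{2/\alpha}\|A\| .
\end{equation}
For $\alpha\le1$ they obtained a finer bound, which Dai and Wang \cite{DW} extended to polynomials. Two questions are left open in \cite{DHWZ}: the right bound for $1\le\alpha\le2$, and matching lower bounds.

All these inequalities lose an unspecified constant factor. In the sub-gaussian case the best constants in front of $\|A\|_F$ and $\|A\|$ were found recently \cite{Tilt}, but two norms cannot determine the tail of a given form. Exact asymptotics come from two separate theories. For Gaussian vectors the tail depends only on the eigenvalues of $A$; see \cite{BD}. In nonlinear large deviations \cite{CD,BM,El}, and in Augeri's work on Weibull measures \cite{Au}, a deviation is produced by a shift of the mean, under hypotheses that make the fluctuations around the shift negligible.

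We show that for $1\le\alpha<2$ these two mechanisms together give the exact answer for every matrix, and we find the sparsity at which this stops being true.

\paragraph{Notation}
We write $\|x\|_k$ for the $l_k$ norm of a vector and $\|Y\|_{L_k}$ for the $L_k$ norm of a random variable. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the spectral, Frobenius and entrywise maximum norms. The entrywise product is $\circ$, the relative entropy is $H(\cdot|\cdot)$, and $\alpha^*=\alpha/(\alpha-1)$. Constants $C,c>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on the law of $\zeta$ below. We write $f\preceq g$ if $f\le(\log r)^Cg$ for large $r$.

\paragraph{Organization of the paper}
The results and some open questions are stated next. Section 2 gives applications and Section 3 collects preliminary estimates. The main theorem is proved in Section 4 and the applications in Section 5. The appendix contains the counterexamples.

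\subsection{Main results}

\begin{assumption}\label{ass}
The variable $\zeta$ is symmetric and $-\log\PP\{|\zeta|>t\}\sim t^\alpha$ as $t\to\infty$. We set $\xi_i=\delta_i\zeta_i$, where the $\zeta_i$ are copies of $\zeta$, $\delta_i\sim\mathrm{Bernoulli}(p_i)$, all these variables are independent, and $p_*=\min_ip_i>0$.
\end{assumption}

Let $v_i=\E\xi_i^2$ and $D=\mathrm{Diag}(\sqrt{v_i})$. Let $A^\circ$ be $A$ with its diagonal set to zero, and let $\mu_1,\dots,\mu_n$ be the eigenvalues of $B=DA^\circ D$. Put $\tau^2=\sum_ia_{ii}^2\Var(\xi_i^2)$, so that $\Var S=\tau^2+2\|B\|_F^2$. Define
\[
\Lambda_i(h)=\log\E e^{h\xi_i},\qquad \Lambda_i^*(z)=\sup_h\{hz-\Lambda_i(h)\},\qquad \ell(s)=\tfrac12(s-1-\log s).
\]
A \emph{strategy} is a triple $(x,w,s)\in\R^n\times\R\times(0,\infty)^n$, with
\[
\text{gain}=x^\top Ax+\tau w+\sum_k\mu_k(s_k-1),\qquad
\text{cost}=\sum_i\Lambda_i^*(x_i)+\frac{w^2}2+\sum_k\ell(s_k).
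\]
It shifts the mean to $x$, moves the diagonal sum by $w$ standard deviations, and multiplies the variance along the $k$-th eigenvector by $s_k$. Let $\G_A(u,K)$ be the largest gain of a strategy with cost at most $u$ and $\max_ks_k\le K$. Set
\[
\T_A^+(r)=\G_A(r,\log r),\qquad \T_A(r)=\max\{\T_A^+(r),\T_{-A}^+(r)\}.
\]

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold with $1\le\alpha<2$, and let $\eps>0$. There is $C(\eps)$, depending only on $\eps$ and the law of $\zeta$, such that for all $n$, all $p_1,\dots,p_n$, all symmetric $A\ne0$ and all
\begin{equation}\label{range}
r\ge C(\eps)\log^2(e/p_*),
\end{equation}
we have
\[
\PP\{|S|>(1+\eps)\T_A(r)\}\le e^{-r}\le\PP\{|S|>(1-\eps)\T_A(r)\}.
\]
Moreover,
\[
\PP\{S>\T_A^+(r)+\eps\T_A(r)\}\le e^{-r}\le\PP\{S>\T_A^+(r)-\eps\T_A(r)\}.
\]
\end{theorem}

\begin{remark}[Comparison with \cite{DHWZ,HWZ,La99,Me}]
For quadratic forms in this model, and in the range \eqref{range}, Theorem \ref{main} answers both questions of \cite{DHWZ} with the constant factor replaced by $1+o(1)$. To our knowledge it is new even for $p_i\equiv1$, for instance for Laplace variables.
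\end{remark}

\begin{remark}[Comparison with \cite{BD,CD,BM,El,Au}]
Keeping only $x$ gives the mean-field problem, which depends on the whole law of $\zeta$. Keeping only $(w,s)$ gives a Gaussian problem. Neither suffices in general; see Section 2.2. The cap on $s_k$ is there because a very large variance in one direction amounts to a random shift, which must be charged through $\Lambda_i^*$. The proof shows that any cap between a large constant $K(\eps)$ and $\log r$ may be used.
\end{remark}

The next result shows that the square in \eqref{range} and the restriction $\alpha<2$ are both needed.

\begin{prop}[Optimality of Theorem \ref{main}]\label{sharp}
(i) Let $1<\alpha<2$, let $r$ be large, and let $p_i=e^{-q}$ with $q\ge2\sqrt r$. There are $n$ and a diagonal-free $A$ such that
\[
\PP\{S\ge cr^{1+1/\alpha}\}>e^{-r},\qquad\text{while}\qquad
\T_A(r)\lesssim r^{1+1/\alpha}(\sqrt r/q)^{1/\alpha^*}+1 .
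\]
(ii) The conclusion of Theorem \ref{main} is false for $\alpha=2$, $\zeta\sim N(0,1/2)$ and $p_i\equiv1/2$.
\end{prop}

\subsection{Discussion}

The proof of the upper bound has three ingredients. First, every event carries a measure of almost minimal entropy under which all additive statistics concentrate as if the coordinates were independent (Lemma \ref{select}). This is in the spirit of the decompositions of Austin \cite{Aus} and Eldan \cite{El}, but we get the measure from a single maximization. Second, the atypical values of the coordinates matter only through their means. Otherwise we could keep a fraction $\gamma$ of them, enlarge these by $\gamma^{-1/\alpha}$, and obtain a much larger deviation at comparable cost. The threshold $\sqrt r$ arises in this step. Third, the remaining part is treated by a Cholesky factorization, a discrete version of the F\"ollmer drift \cite{Le}.

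We leave the following questions open.
\begin{enumerate}
\item What is the exact formula when $\log(1/p_*)\gtrsim\sqrt r$? Proposition \ref{sharp}(i) does not cover $\alpha=1$, where \eqref{range} may not be optimal.
\item Is there an analogue of Theorem \ref{main} for polynomials of higher degree when $1\le\alpha<2$?
\end{enumerate}

\section{Applications}

Assumption \ref{ass} with $1\le\alpha<2$ is in force in Sections 2--5.

\subsection{The optimal form of the sparse Hanson--Wright inequality}

Let $\mathcal K_r=\{x:\sum_i\Lambda_i^*(x_i)\le r\}$.

\begin{coro}\label{cor1}
Under \eqref{range}, with $C(\eps)$ large enough,
\begin{equation}\label{twoterm}
\T_A(r)\asymp\sqrt{r\Var S}+\max_{x\in\mathcal K_r}|x^\top Ax|,
\end{equation}
and
\begin{equation}\label{best}
\PP\Big\{|S|>(1+\eps)\big(\sqrt{2r\Var S}+r^{2/\alpha}\|A\|\big)\Big\}\le e^{-r}.
\end{equation}
Neither of the coefficients $\sqrt2$ and $1$ in \eqref{best} can be lowered.
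\end{coro}

Thus \eqref{best} is \eqref{source} with the best constants. If $p_i\equiv1$, then $\Lambda_i^*(z)\asymp\min\{z^2,|z|^\alpha\}$, and polarization turns \eqref{twoterm} into the known dense estimate
\[
\sqrt r\|A\|_F+r\|A\|+r^{1/2+1/\alpha}\|A\|_{l_2\to l_{\alpha^*}}+r^{2/\alpha}\|A\|_{l_\alpha\to l_{\alpha^*}} .
\]

\subsection{Projections of sparse vectors and sparsified sketches}

\begin{coro}\label{cor2}
Let $p_i=p$ and $v=p\E\zeta^2$, and let $\Pi$ be an orthogonal projection of rank $m\ge1$. Suppose that $r/\log^2(e/p)\to\infty$ and $\max_i\Pi_{ii}=o(p)$. Then the $(1-e^{-r})$-quantile of $\|\Pi\xi\|_2^2-vm$ equals
\[
(1+o(1))\max\Big\{\|\Pi x\|_2^2+vm(s-1):\ \sum_i\Lambda_i^*(x_i)+m\ell(s)\le r,\ \ 1\le s\le\log r\Big\}.
\]
\end{coro}

For example, let $u=d^{-1/2}(1,\dots,1)^\top$ and $\Pi=I_m\otimes uu^\top$. Then $\|\Pi\xi\|_2$ is the length of the image of $u$ under an $m\times d$ sparsified sketch. When $r\asymp m\asymp pd$, the $\chi^2$ term and the non-Gaussian Cram\'er term can each produce a gain of order $vm$.

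\section{Preliminaries}

\subsection{Linear forms}

Assumption \ref{ass} gives
\begin{equation}\label{mom}
c^kp_ik^{k/\alpha}\le\E|\xi_i|^k\le C^kp_ik^{k/\alpha},\qquad k\ge2 .
\end{equation}
Let $\Lambda(h)=\log\E e^{h\zeta}$. If $\alpha>1$, then $\Lambda(h)\asymp h^2+|h|^{\alpha^*}$. If $\alpha=1$, then $\Lambda(h)\gtrsim h^2$ everywhere, $\Lambda(h)\lesssim h^2$ for $|h|\le1/2$, and $\Lambda(h)=\infty$ for $|h|>1$. Also, $\Lambda_i=\log(1+p_i(e^\Lambda-1))$ is an increasing convex function of $\Lambda$, and $p_i\Lambda\le\Lambda_i\le\Lambda$. Hence, uniformly in $p_i$,
\begin{align}
\Lambda_i(csh)&\le s^2\Lambda_i(h),&&0\le s\le1,\label{twoconvex}\\
\Lambda_i^*(z)&=(1+O(|z|/p_i))\,z^2/(2v_i),&&|z|\le cp_i,\label{local}\\
\Lambda_i^*(z)&\ge(1-\eps)|z|^\alpha-C(\eps),&&z\in\R.\label{far}
\end{align}
Here \eqref{local} is Taylor's formula. For \eqref{far}, bound $(1-\eps)|\cdot|^\alpha$ below by its tangent at $z$ and use $\E e^{(1-\eps)|\zeta|^\alpha}<\infty$.

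We often use that an even moment of a sum of independent symmetric variables is increasing in the even moments of the summands. Define the norm
\[
[b]=r^{-1}\|\ip b\xi\|_{L_r},\qquad b\in\R^n.
\]
It does not increase when coordinates of $b$ are set to zero.

\begin{lemma}\label{linear}
Let $r\ge2$ be even and $p_*\ge e^{-r}$. Then:
\begin{enumerate}
\item[(a)] $\|Db\|_2\lesssim\sqrt r\,[b]$, $\ \|b\|_\infty\lesssim r^{1-1/\alpha}[b]$, and $[b]\lesssim r^{1/\alpha-1}\|b\|_2$.
\item[(b)] If $[b]\le c$, then $\sum_i\Lambda_i(b_i)\le r$.
\item[(c)] $\|\ip b\xi\|_{L_{2k}}\lesssim\sqrt{kr}\,[b]$ for $1\le k\le r$.
\item[(d)] $|\ip bz|\lesssim r^{-1/\alpha}\|z\|_\alpha\|\sum_ib_i\zeta_i\|_{L_r}$ for $z\in\R^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{mom}, the even moments of $\xi_i$ up to order $r$ lie between those of $c\sqrt{v_i}g$ and $Cr^{1/\alpha-1/2}g$, where $g\sim N(0,1)$. This gives the first and third bounds. The second follows by keeping one coordinate.

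(b) Lata{\l}a \cite[Theorem 2]{La97} proved that, for independent symmetric $Y_i$ and $r\ge2$,
\[
\Big\|\sum_iY_i\Big\|_{L_r}\asymp\inf\Big\{t>0:\sum_i\log\E|1+Y_i/t|^r\le r\Big\}
\]
with universal constants. By this and (a), it suffices to find $c_0$ such that $\E e^{c_0h\xi_i}\le\E(1+h\xi_i/r)^r$ whenever $z:=|h|r^{1/\alpha-1}\le C$. Expand both sides in powers of $h$. For even $2\le k\le r$, the $k$-th term on the left is at most $(ec_0)^k$ times that on the right. Since $\alpha\ge1$, the terms with $k>r$ sum to at most $p_i\sum_{k>r}(Cc_0z)^k$. For small $c_0$ this is at most half of the $r$-th term on the right, which is at least $p_i(cz)^r$.

(c) By (b) and \eqref{twoconvex}, the symmetric variable $Y=c\sqrt{k/r}\ip b\xi/[b]$ satisfies $\E e^Y\le e^k$. So $\|Y\|_{L_{2k}}\lesssim k$.

(d) Take $p_i\equiv1$. Then $\|b\|_{\alpha^*}\lesssim r^{1-1/\alpha}[b]$, by (b) if $\alpha>1$ and by (a) if $\alpha=1$. Now use H\"older's inequality.
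\end{proof}

\subsection{A priori bounds on the matrix}

From here until the end of Section 4.3, we work along an arbitrary sequence of instances in which $r\to\infty$ is even and
\[
q:=\max\{\log r,\log(1/p_*)\}=o(\sqrt r).
\]
The symbol $o(\cdot)$ refers to this sequence. We rescale $A$ so that $\|S\|_{L_r}=r$. Let $a_i$ be the $i$-th row of $A^\circ$, and put
\[
\rho_i=\|Da_i\|_2,\qquad\theta=r^{1/2-1/\alpha}.
\]
Note that $\theta$ is a negative power of $r$, and that $\sum_iv_i\rho_i^2=\|B\|_F^2$.

\begin{lemma}\label{apriori}
We have $\|[A^\circ\xi]\|_{L_r}\lesssim1$, and $[A^\circ Du]\lesssim\|u\|_2/\sqrt r$ for $u\in\R^n$. Moreover,
\[
\|B\|_F^2+\tau^2\lesssim r,\qquad\|B\|\lesssim1,\qquad[a_i]\lesssim\theta/\sqrt r,\qquad\rho_i\lesssim\theta,\qquad\|A\|_\infty\lesssim\theta^2,
\]
and $\PP\{|S|\ge c\|S\|_{L_r}\}\ge2e^{-r}$.
\end{lemma}

\begin{proof}
The diagonal part $S_d$ of $S$ is its conditional expectation given $(|\xi_i|)_i$. Let $\xi'$ be an independent copy of $\xi$. The two-sided decoupling inequality \cite[Theorem 3.1.1]{PG} says that $\|\xi^\top A^\circ\xi\|_{L_k}\asymp\|\ip{A^\circ\xi}{\xi'}\|_{L_k}$. Hence, for even $k\ge q$,
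\begin{equation}\label{dec}
\|S\|_{L_k}\asymp\|\ip{A^\circ\xi}{\xi'}\|_{L_k}+\|S_d\|_{L_k},\qquad
\|S_d\|_{L_k}\asymp\sqrt k\,\tau+k^{2/\alpha}\max_i|a_{ii}|.
\end{equation}
The upper bound on $S_d$ is the sparse Bernstein inequality \cite[Sections 3.5 and 4.1]{DHWZ}. The lower bound follows by symmetrization as in Lemma \ref{linear}(a), since $\E|\xi_i^2-v_i|^k\ge c^kp_ik^{2k/\alpha}$.

Taking $k=r$ bounds $\|[A^\circ\xi]\|_{L_r}$, $\tau$ and $a_{ii}$. By Lemma \ref{linear}(a), $\|DA^\circ\xi\|_2$ has $L_r$ norm $O(\sqrt r)$. This bounds $\|B\|_F$ and $[A^\circ Du]$. Keeping only $\xi_i'$ in \eqref{dec} bounds $[a_i]$. Lemma \ref{linear}(a) now gives the bounds on $\|B\|$, $\rho_i$ and $a_{ij}$.

Lemma \ref{linear}(c), used with $k$ in place of $r$, compares the $L_{2k}$ and $L_k$ norms of linear forms. Apply it in $\xi$ and then in $\xi'$, with Minkowski's inequality in between. By \eqref{dec}, $\|S\|_{L_{2k}}\lesssim\|S\|_{L_k}$ for even $k\ge q$. The Paley--Zygmund inequality gives $\PP\{|S|\ge\|S\|_{L_k}/2\}\ge C^{-k}$. Take $k$ to be a small constant multiple of $r$.
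\end{proof}

\subsection{The Gaussian part of a strategy}

If $w^2/2+\sum_k\ell(s_k)\le r$, then for any real numbers $\tau,\mu_k$,
\begin{equation}\label{LM}
\tau w+\sum_k\mu_k(s_k-1)\le\sqrt{2r\big(\tau^2+2\textstyle\sum_k\mu_k^2\big)}+2r\max_k|\mu_k| .
\end{equation}
This is the computation of Laurent and Massart \cite{LM}: multiply by $\lambda>0$, use $z(s-1)-\ell(s)\le z^2/(1-2|z|)$ for $|z|<1/2$, and optimize in $\lambda$.

Fix $2\le K\le\log r$. Put $\bar z=\min\{z,\frac12(1-1/K)\}$. The function $z(s-1)-\ell(s)$ attains its maximum over $(0,K]$ at $s(z)=1/(1-2\bar z)$. For $0\le\lambda\le\log r$, let $\mathsf g(\lambda)$ and $\mathsf c(\lambda)$ be the gain and cost of the strategy $x=0$, $w=\lambda\tau$, $s_k=s(\lambda\mu_k)$. Let $\Sigma=s(\lambda B)$. Since $\sum_k\mu_k=0$ and $2\bar zs(z)=s(z)-1$,
\begin{equation}\label{Gamma}
\Gamma(\lambda):=\lambda\mathsf g(\lambda)-\mathsf c(\lambda)
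=\frac{\lambda^2\tau^2}2+\frac12\log\det\Sigma+K\sum_k\big(\lambda\mu_k-\overline{\lambda\mu_k}\big).
\end{equation}

\begin{lemma}\label{dual}
Suppose that $h\ge0$ and $\lambda u\le h+\Gamma(\lambda)$ for all $\lambda\in[0,\log r]$. Then some $\lambda$ in this interval has $\mathsf c(\lambda)\le h$ and $\mathsf g(\lambda)\ge u-h/\log r$.
\end{lemma}

\begin{proof}
If $u\le0$, take $\lambda=0$. If $0<u\le\mathsf g(\log r)$, solve $\mathsf g(\lambda)=u$. Otherwise take $\lambda=\log r$.
\end{proof}

Let $\Sigma=FF^\top$ be the Cholesky factorization, with $F$ lower triangular, and let $R=F^{-1}$. Define $b_i\in\R^n$ by $b_{ij}=-R_{ii}R_{ij}/\sqrt{v_iv_j}$ for $j<i$, and $b_{ij}=0$ for $j\ge i$.

\begin{lemma}\label{chol}
We have $\|F\|+\|R\|\preceq1$, $\ |F_{ii}-1|\preceq v_i\rho_i^2$, and $|F_{ij}|\preceq\theta^2\sqrt{v_iv_j}$ for $j<i$. The $i$-th row and the $i$-th column of $F-I$ have Euclidean norms $\preceq\sqrt{v_i}\rho_i$. Finally, $\|Db_i\|_2\preceq\rho_i$ and $[b_i]\preceq\theta/\sqrt r$.
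\end{lemma}

\begin{proof}
We have $s(z)^{\pm1}=1\pm2z+z^2\phi_\pm(z)$ with $|\phi_\pm|\lesssim K$. Also $\|B\|\lesssim1$, $B_{ii}=0$ and $\|Be_i\|_2=\sqrt{v_i}\rho_i$. Hence $\|\Sigma^{\pm1}\|\preceq1$, $\ |(\Sigma^{\pm1})_{ii}-1|\preceq v_i\rho_i^2$, and $|\Sigma_{ij}|\preceq\theta^2\sqrt{v_iv_j}$ for $i\ne j$. The identities
\[
\Sigma_{ii}=F_{ii}^2+\sum_{j<i}F_{ij}^2,\qquad(\Sigma^{-1})_{ii}=F_{ii}^{-2}+\sum_{j>i}R_{ji}^2
\]
bound $F_{ii}-1$, the rows of $F-I$ and the columns of $R-I$. The columns of $F-I=-F(R-I)$ follow. For the entries, use $F_{ij}F_{jj}=\Sigma_{ij}-\sum_{l<j}F_{il}F_{jl}$.

Let $\Omega=\Sigma^{-1}=R^\top R$ and $I_i=\{i+1,\dots,n\}$. Let $z_i=(\Omega_{I_iI_i})^{-1}\Omega_{I_ii}$, padded with zeros, so that $\|z_i\|_2\preceq\sqrt{v_i}\rho_i$. The Schur complement formula gives $R_{ii}R_{ij}=((\Omega-I)(e_i-z_i))_j$ for $j<i$. By the expansion of $s^{-1}$,
\[
(\Omega-I)(e_i-z_i)=-2\lambda Be_i+\sqrt{v_i}Bz_i',\qquad\|z_i'\|_2\preceq\rho_i .
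\]
So $b_i$ is the restriction of $2\lambda a_i-A^\circ Dz_i'$ to the coordinates $j<i$, and Lemma \ref{apriori} applies.
\end{proof}

\subsection{Entropy}

Let $P=\bigotimes_iP_i$ be the law of a vector $X$, and let $\nu$ be another law, with marginals $Q_i$. With $Q=\bigotimes_iQ_i$ we have $H(\nu|P)=H(\nu|Q)+\sum_iH(Q_i|P_i)$. If $f_i$ is a function of $X_1,\dots,X_i$, then
\begin{equation}\label{chain}
\sum_i\E_\nu\Big(f_i-\log\int e^{f_i}\,dP_i\Big)\le H(\nu|P),
\end{equation}
where the integral is over the $i$-th coordinate. Indeed, the exponential of the sum has $P$-mean one.

\section{Proofs of main results}

\subsection{A measure with almost independent coordinates}

\begin{lemma}\label{select}
Let $P$ be a product probability measure with full support on a finite product set. Let $E$ be a nonempty subset and $N>1$. There is a probability measure $\nu$ on $E$ with
\[
H(\nu|P)\le\frac N{N-1}\log\frac1{P(E)}
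\]
such that, if $Q$ is the product of its marginals, every $f=\sum_jf_j(X_j)$ satisfies
\begin{equation}\label{mgf}
\E_\nu e^f\le(\E_Qe^{Nf})^{1/N},\qquad\Var_\nu f\le N\Var_Qf .
\end{equation}
\end{lemma}

\begin{proof}
Let $Q$ maximize $Z(Q)=\sum_{z\in E}Q(z)^{1/N}P(z)^{1-1/N}$ over all product probability measures. Then $Z(Q)\ge Z(P)=P(E)$. Put $\nu=\one_EQ^{1/N}P^{1-1/N}/Z(Q)$.

Comparing $Q$ with the product measure $e^{Nf}Q/\E_Qe^{Nf}$ gives the first inequality in \eqref{mgf}. Apply it to $tf$ and expand at $t=0$. The first order shows that $\nu$ and $Q$ have the same marginals, and the second order gives the variance bound. Finally,
\[
H(\nu|P)=\frac1NH(Q|P)-\log Z(Q)\le\frac1NH(\nu|P)-\log P(E).\qedhere
\]
\end{proof}

\begin{lemma}\label{transfer}
Let $\nu$ and $Q$ be as in Lemma \ref{select}. Let $Y_j$ be a function of $X_j$, and let $\epsilon_j$ be independent random signs. For every even convex $\Phi$ with $\Phi(0)=0$,
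\[
\E_\nu\Phi\Big(\sum_j(Y_j-\E_\nu Y_j)\Big)\le24\,\E_{Q,\epsilon}\Phi\Big(32N\sum_j\epsilon_jY_j\Big).
\]
\end{lemma}

\begin{proof}
Fix $t>0$ and any $\pi>Q\{|\sum_j\epsilon_jY_j|>t\}$. By Jensen's inequality and integration in $t$, it suffices to show that two independent samples from $\nu$ satisfy $|\sum_j(Y_j-Y_j')|>32Nt$ with probability at most $24\pi$. We may assume $4\pi=e^{-k}$ with $k\ge1$.

By L\'evy's inequality, $Q\{\max_j|Y_j|>t\}\le2\pi$. Hence $\sum_jQ\{|Y_j|>t\}\le4\pi$, and this sum is the same under $\nu$. Put $\bar Y_j=Y_j\one\{|Y_j|\le t\}$ and $W=\sum_j\epsilon_j\bar Y_j$. Reversing the signs of the large terms shows that $Q\{|W|>t\}\le2\pi$.

We now use Hoffmann-J{\o}rgensen's argument. Started at any index, the partial sums of $W$ move by more than $t$ with probability at most $4\pi$, by L\'evy's inequality. When they first do so, they have moved by at most $2t$. Thus $Q\{|W|>2jt\}\le e^{-jk}$ for all integers $j\ge1$, and so $\E_Qe^{kW/(4t)}\le e^k$. Symmetrization and \eqref{mgf} give
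\[
\E_\nu\exp\Big(\pm\frac k{8Nt}\sum_j(\bar Y_j-\E_\nu\bar Y_j)\Big)\le e^k .
\]
So this centered sum exceeds $16Nt$ in absolute value with $\nu$-probability at most $2e^{-k}=8\pi$. Each of the two samples therefore contributes at most $4\pi+8\pi$.
\end{proof}

\subsection{The upper bound}

\begin{prop}\label{upper}
For $0<\eps<1$ there is $K=K(\eps)$ such that, eventually, $\PP\{S\ge t\}\ge e^{-r}$ implies $t\le\G_A((1+\eps)r,K)+\eps\|S\|_{L_r}$.
\end{prop}

\begin{proof}
\textbf{Step 1: choice of the measure.}
Replace $\zeta_i$ by $0$ if $|\zeta_i|>(8r)^{1/\alpha}$, and otherwise round it towards zero on a fine grid. This turns $\xi$ into a finitely supported vector $X$ with independent symmetric entries and $|X_i|\le|\xi_i|$. For a fine enough grid,
\[
\E(\xi_i-X_i)^2+\E(\xi_i^2-X_i^2)^2\le p_ie^{-6r}.
\]
Let $P$ be the law of $X$, and put $\bar v_i=\E X_i^2$ and $\bar S=X^\top AX-\sum_ia_{ii}\bar v_i$. By Lemma \ref{apriori}, $\E(S-\bar S)^2\lesssim re^{-6r}$. Hence $P\{\bar S\ge t-1\}\ge e^{-r}/2$.

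Let $J=\{j:|a_{jj}|+\|a_j\|_2\ge r^{-3}\}$. Since $\|A\|_F^2\lesssim r/p_*^2$, we have $|J|\le e^{10q}$. Put $y=r^{1/(2\alpha)}$, so that $y^\alpha=\sqrt r$ and $y^{2-\alpha}=1/\theta$. The probability that more than $4\sqrt r$ coordinates in $J$ exceed $y$ in absolute value is at most $(|J|e^{-2\sqrt r/3})^{4\sqrt r}\le e^{-2r}$. Otherwise, the positions and integer parts of these coordinates take at most $e^{Cq\sqrt r}=e^{o(r)}$ values.

So there are a set $J_0\subset J$ and an event $E\subset\{\bar S\ge t-1\}$ with $P(E)\ge e^{-r-o(r)}$ on which the following holds. For $j\in J_0$, $|X_j|>y$ and $X_j$ lies in a fixed interval of length one. For $j\in J\setminus J_0$, $|X_j|\le y$.

Apply Lemma \ref{select} with $N=1+2/\eps$. Write $H=H(\nu|P)$, $H_j=H(Q_j|P_j)$ and $x=\E_\nu X$. Since $\E e^{hX_j}\le\E e^{h\xi_j}$,
\[
\Lambda_j^*(x_j)\le H_j,\qquad\sum_jH_j\le H\le(1+\eps/2+o(1))r\le2r .
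\]

\textbf{Step 2: typical and atypical values.}
Let $f_j=dQ_j/dP_j$. For $j\notin J_0$ put
\[
E_j=\{z\ne0:\log f_j(z)\ge2+|z|^\alpha/2\},\qquad c_j=0.
\]
For $j\in J_0$ let $E_j$ be the support of $Q_j$ and $c_j=x_j$. Define
\[
U_j=X_j\one\{X_j\notin E_j\},\qquad V_j=(X_j-c_j)\one\{X_j\in E_j\},\qquad m_j=Q_j(E_j).
\]
A tilde denotes centering under $\nu$, so $X-x=\tilde U+\tilde V$ holds $\nu$-almost surely. We claim that
\begin{gather}
m_j+\E_Q|V_j|^\alpha+m_j\log^+(m_j/p_j)\lesssim H_j,\label{V}\\
\E_Q\big(e^{|U_j|^\alpha/4};U_j\ne0\big)\lesssim p_j,\qquad|\Var_QU_j-\bar v_j|\lesssim\sqrt{p_jH_j}.\label{U}
\end{gather}
Let $j\notin J_0$. The integrand in $H_j=\int(f_j\log f_j-f_j+1)\,dP_j$ is nonnegative, and it is at least $\frac12f_j\log f_j$ on $E_j$. So $\E_Q(\log f_j;E_j)\le2H_j$. This gives \eqref{V}, where the last term uses Jensen's inequality and $P_j(E_j)\le p_j$. For $j\in J_0$, use $|V_j|\le1$ and $H_j\ge1+\log(1/p_j)$.

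The first bound in \eqref{U} follows from the definition of $E_j$. For the second, use $\int(\sqrt{f_j}-1)^2dP_j\le H_j$ and $P_j(E_j)\le m_j$. For $k=1,2$, the Cauchy--Schwarz inequality gives
\[
|\E_QU_j^k-\E_PX_j^k|\le\int_{E_j^c}|z|^k|f_j-1|\,dP_j+\int_{E_j}|z|^kdP_j\lesssim\sqrt{p_jH_j}.
\]
As $|\E_QU_j|\lesssim1$, this proves the claim.

By \eqref{mgf} and \eqref{U}, there is $K=CN\ge2$ such that
\begin{equation}\label{cap}
\E_\nu\ip u{D^{-1}\tilde U}^2\le K\qquad\text{for every unit vector }u.
\end{equation}

\textbf{Step 3: a duality inequality.}
Let $\beta=\alpha^*$ if $\alpha>1$, and $\beta=\log r$ if $\alpha=1$. Put
\[
\varphi(h)=h^2+|h|^\beta,\qquad\Phi_i(h)=\log\big(1+p_i(e^{\varphi(h)}-1)\big).
\]
The function $s\mapsto\Phi_i(\sqrt s)$ is increasing and convex. Moreover,
\begin{equation}\label{Phi}
p_i\varphi\le\Phi_i\le\min\{\varphi,p_ie^\varphi\},\qquad\log\E_Pe^{chX_i}\le\Phi_i(h)\le\Lambda_i(Ch).
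\end{equation}
The last two bounds follow from the estimates on $\Lambda$ in Section 3.1, together with $|X_i|\le8r$ when $\alpha=1$. In particular, $\Phi_i(sh)\le e^qs^\beta\Phi_i(h)\le(es)^q\Phi_i(h)$ for $s\ge1$. So Lemma \ref{linear}(b) gives
\begin{equation}\label{modular}
\sum_i\Phi_i(z_i)\le r+r(C[z])^q,\qquad z\in\R^n .
\end{equation}

Let $Y_i$ be a function of $X_i$ with $|Y_i|\le|X_i|$; both $U_i$ and $V_i$ qualify. By symmetrization, $\E_Pe^{h(Y_i-\E_PY_i)}\le\E_Pe^{2hX_i}$. If each $\psi_i$ depends only on $X_1,\dots,X_{i-1}$, then \eqref{chain} yields, for every $\omega>0$,
\begin{equation}\label{young}
\omega\sum_i\E_\nu\psi_i(Y_i-\E_PY_i)\le2r+\sum_i\E_\nu\Phi_i(C\omega\psi_i).
\end{equation}
The same holds with the order of the coordinates reversed.

\textbf{Step 4: the fluctuations of $V$ are negligible.}
Let $\gamma=q/\sqrt r\to0$ and $\omega=c_1\gamma^{1/2-1/\alpha}/N\to\infty$, where $c_1$ is a small constant. Let $\psi_i=\sum_{j<i}a_{ij}\tilde V_j$. We show that
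\begin{equation}\label{goal}
\sum_i\E_\nu\Phi_i(C\omega\psi_i)\lesssim r .
\end{equation}
Take $X\sim Q$ and, independently, standard Gaussians $g,g_j$ and selectors $\chi_j\sim\mathrm{Bernoulli}(\gamma)$. Put $W_j=\gamma^{-1/\alpha}g_j\chi_jV_j$. Apply Lemma \ref{transfer}, replace the signs by Gaussians, and then use Jensen's inequality in $\chi$. This gives
\begin{align*}
\E_\nu\Phi_i(C\omega\psi_i)
&\le24\,\E\Phi_i\Big(C'N\omega g\big(\textstyle\sum_{j\ne i}a_{ij}^2V_j^2\big)^{1/2}\Big)\\
&\le24\,\E\Phi_i\Big(C'N\omega g\big(\textstyle\sum_{j\ne i}\gamma^{-1}\chi_ja_{ij}^2V_j^2\big)^{1/2}\Big)
=24\,\E\Phi_i\big(C'c_1(A^\circ W)_i\big).
\end{align*}
By \eqref{modular}, it remains to prove that $\|[A^\circ W]\|_{L_q}\lesssim1$.

Let $\delta_j'=\one\{X_j\in E_j\}$. For $j\notin J$ we have $[a_j]\lesssim r^{-3}$ and $|W_j|\le8r^{3/2}|g_j|\delta_j'$. By \eqref{V}, $\log\E\exp(\sum_j|g_j|\delta_j')\lesssim r$. So these coordinates contribute $O(r^{-1/2})$ to the $L_q$ norm.

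For the coordinates in $J$, define $\Psi(d)=\|[A^\circ(d\circ(\zeta_j)_j)]\|_{L_r}$ for $d\in\{0,1\}^n$. Apply Lemma \ref{linear}(d) to a linear functional that supports the seminorm $z\mapsto[A^\circ z]$ at $W_J$, restricted to the support of $\delta'$. We get
\begin{equation}\label{factor}
[A^\circ W_J]\lesssim r^{-1/\alpha}\|W_J\|_\alpha\,\Psi(\delta').
\end{equation}
We bound both factors in $L_{2q}$. For $j\in J$ we have $|V_j|^\alpha\le\sqrt r$. Also $\E e^{s|g|^\alpha}\le1+Cs$ for $0\le s\le1$. Since $q/(r\gamma)=r^{-1/2}$,
\[
\log\E\exp\Big(\frac qr\|W_J\|_\alpha^\alpha\Big)\lesssim\frac\gamma{\sqrt r}\sum_j\E_Q|V_j|^\alpha\lesssim q .
\]
Hence $\|W_J\|_\alpha$ has $L_{2q}$ norm $O(r^{1/\alpha})$.

The function $\Psi$ is increasing, so we may raise the parameter of $\delta_j'$ to $m_j'=\max\{m_j,p_j\}$. Let $\mathcal D$ be the density of the resulting law with respect to the law of $\delta$, and let $\kappa=2q/(r-2q)$. As $\kappa q\le1$, \eqref{V} gives
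\[
\log\E\mathcal D^{1+\kappa}\le\sum_jm_j'\big((m_j'/p_j)^\kappa-1\big)\le2\kappa\sum_jm_j\log^+(m_j/p_j)\lesssim q .
\]
By H\"older's inequality, $\|\Psi(\delta')\|_{L_{2q}}\lesssim\|\Psi(\delta)\|_{L_r}=\|[A^\circ\xi]\|_{L_r}\lesssim1$. Together with \eqref{factor}, this proves \eqref{goal}.

The same proof applies to $\psi_i=\sum_{j>i}a_{ij}\tilde V_j$. In both cases $\E_\nu\psi_i=0$, so the choice of centering in \eqref{young} is irrelevant. Taking $Y=U$ and $Y=V$ there gives $\E_\nu\ip{A^\circ\tilde V}{2\tilde U+\tilde V}\le Cr/\omega=o(r)$. Since $\E_\nu\bar S\ge t-1$, we conclude that
\begin{equation}\label{tu}
t\le x^\top Ax+u+o(r),\qquad u:=\E_\nu\tilde U^\top A^\circ\tilde U+\sum_ia_{ii}(\Var_QX_i-\bar v_i).
\end{equation}

\textbf{Step 5: the fluctuations of $U$ are Gaussian.}
In this step and the next, $\lambda\in[0,\log r]$ and $\eta=\sqrt\theta$, and all errors are uniform in $\lambda$. We use Section 3.3 with the constant $K$ from \eqref{cap}. Put $\hat U=D^{-1}\tilde U$ and $\psi_i=\ip{b_i}{\tilde U}$. Then $(R\hat U)_i=R_{ii}\hat U_i-\sqrt{v_i}\psi_i/R_{ii}$, so
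\[
\frac12\hat U^\top(I-\Sigma^{-1})\hat U=\sum_i\Big(\frac{1-R_{ii}^2}2\hat U_i^2+\psi_i\tilde U_i-\frac{v_i\psi_i^2}{2R_{ii}^2}\Big).
\]
The matrix $\frac12(I-\Sigma^{-1})$ has the eigenvectors of $B$ and eigenvalues $\overline{\lambda\mu_k}$. By \eqref{U} and Lemma \ref{chol}, replacing each $\E_\nu\hat U_i^2$ by $1$ causes a total error $\preceq1+\sum_i\rho_i^2\sqrt{p_iH_i}\lesssim\theta r$. Also $\sum_i(1-R_{ii}^2)\le\log\det\Sigma$. Thus \eqref{cap} and \eqref{Gamma} give
\begin{equation}\label{reg}
\lambda\E_\nu\tilde U^\top A^\circ\tilde U\le\Gamma(\lambda)-\frac{\lambda^2\tau^2}2+\sum_i\E_\nu\Big(\psi_i\tilde U_i-\frac{v_i\psi_i^2}{2R_{ii}^2}\Big)+o(r).
\end{equation}
We show that the last sum is at most $H(\nu|Q)+o(r)$. Write $\psi_i=\psi_i'+\psi_i''$ with $\psi_i'=\psi_i\one\{|\psi_i|\le\eta\}$.

For $|h|\le\eta$, Taylor's formula and \eqref{U} give
\[
\log\E_Qe^{h\tilde U_i}\le\frac{h^2}2\big(v_i+C\sqrt{p_iH_i}+C\eta p_i\big)\le\frac{1+C\eta}2v_ih^2+C\eta H_i .
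\]
Apply \eqref{chain}, with reference measure $Q$, to the functions $(1-C'\eta)\psi_i'\tilde U_i$. For $C'$ large we have $(1-C'\eta)(1+C\eta)\le R_{ii}^{-2}$, and therefore
\[
\sum_i\E_\nu\Big(\psi_i'\tilde U_i-\frac{v_i\psi_i^2}{2R_{ii}^2}\Big)\le H(\nu|Q)+O(\eta r).
\]

To handle $\psi_i''$, we need the following bound. For some $\sigma$ with $\theta\le\sigma\preceq\theta$,
\begin{equation}\label{psi}
\E_\nu\psi_i^k\le(\rho_i/\theta)^2(\sigma\sqrt k/e)^k\qquad\text{for even }2\le k\le r .
\end{equation}
By Lemma \ref{transfer}, \eqref{U} and \eqref{mom}, we have $\E_\nu\psi_i^k\le(CN)^k\E\ip{b_i}\xi^k$. In every nonzero term of the expansion of the last moment, the first index is repeated. Hence
\begin{align*}
\E\ip{b_i}\xi^k&\le k\sum_jb_{ij}^2\,\E\xi_j^2\ip{b_i}\xi^{k-2}\\
&\le k\|\zeta\|_{L_k}^2\sum_jp_jb_{ij}^2\big(\|\ip{b_i}\xi\|_{L_k}+\|b_i\|_\infty\|\zeta\|_{L_k}\big)^{k-2}.
\end{align*}
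By Lemmas \ref{linear} and \ref{chol}, the bracket is $\preceq\theta\sqrt k$ and $\sum_jp_jb_{ij}^2\preceq\rho_i^2$. This proves \eqref{psi}.

Now let $\omega=\log r$ and $h_1=\sigma r^{1/4}$. For $|h|\le h_1$ we have $\varphi(C\omega h)\le h^2/(8\sigma^2)$. Indeed, if $\alpha=1$, then $C\omega h_1\le1$. If $\alpha>1$, then $\theta^2h_1^{\beta-2}\preceq r^{-(\beta-2)/4}$.

For $|h|>\eta$, let $k$ be the largest even integer not exceeding $\min\{h^2/\sigma^2,\sqrt r\}$. Then $k\ge r^c$ and
\[
\Phi_i(C\omega h)\le p_ie^{k/2}\big(|h|/(\sigma\sqrt k)\big)^k .
\]
For $|h|\le h_1$ this follows from $\Phi_i\le p_ie^\varphi$. For $|h|>h_1$ it follows from $\Phi_i(C\omega h)\le\varphi(C\omega h)\le p_ie^q\sqrt r(|h|/h_1)^\beta$. Summing \eqref{psi} over the possible values of $k$ gives
\[
\E_\nu\Phi_i(C\omega\psi_i'')\le p_i(\rho_i/\theta)^2\sum_{k\ge r^c}e^{-k/2}\le p_i\rho_i^2 .
\]
By \eqref{young}, $\sum_i\E_\nu\psi_i''(U_i-\E_PU_i)\le Cr/\log r$. Centering $U_i$ under $\nu$ instead changes this sum by at most
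\[
C\sum_ip_i\E_\nu|\psi_i''|\le C\eta^{-3}\sum_ip_i\E_\nu\psi_i^4\preceq\eta r.
\]
So the last sum in \eqref{reg} is indeed at most $H(\nu|Q)+o(r)$.

\textbf{Step 6: the diagonal.}
We claim that
\begin{equation}\label{diag}
\lambda\sum_ia_{ii}(\Var_QX_i-\bar v_i)\le\sum_i\big(H_i-\Lambda_i^*(x_i)\big)+\frac{\lambda^2\tau^2}2+o(r).
\end{equation}
By the definitions of $J$ and $y$, we have $Q$-almost surely $|a_{ii}|V_i^2\lesssim\theta|V_i|^\alpha$ for all $i$, and $|a_{ii}|X_i^2\lesssim\theta|X_i|^\alpha$ for $i\notin J_0$. If $H_i>\theta p_i$, then \eqref{V} and \eqref{U} give $|a_{ii}|(\Var_QX_i+\bar v_i)\lesssim\theta H_i$. These indices contribute $o(r)$ to the left side.

If $H_i\le\theta p_i$, then $i\notin J_0$, and $|x_i|\lesssim\eta p_i$ by \eqref{local}. Put $h=x_i/v_i$, $d=\lambda a_{ii}$ and $Y=hX_i+d(X_i^2-\bar v_i)$. On the support of $Q_i$ we have $|Y|\le1+|X_i|^\alpha/4$. Since $1+Y+Y^2/2>0$,
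\[
\E_P(e^Y;\operatorname{supp}Q_i)\le1+\tfrac12\E_PY^2+Cp_i(|h|+|d|)^3
\le1+\frac{1+C\eta}2\Big(\frac{x_i^2}{v_i}+d^2\Var\xi_i^2\Big).
\]
Here we used that $X_i$ and $X_i^2$ are uncorrelated. Now $H_i\ge\E_QY-\log\E_P(e^Y;\operatorname{supp}Q_i)$ and \eqref{local} give
\[
H_i\ge(1-C\eta)\Lambda_i^*(x_i)+d(\Var_QX_i-\bar v_i)-\frac{1+C\eta}2d^2\Var\xi_i^2 .
\]
Summing over $i$ proves \eqref{diag}.

\textbf{Step 7: conclusion.}
Steps 5 and 6 give $\lambda u\le\Gamma(\lambda)+H-\sum_i\Lambda_i^*(x_i)+o(r)$, uniformly in $\lambda\in[0,\log r]$. By Lemma \ref{dual} and \eqref{tu}, the vector $x$ extends to a strategy with cap $K$, cost at most $H+o(r)$ and gain at least $t-o(r)$.
\end{proof}

\subsection{The lower bound}

\begin{prop}\label{lower}
For $0<\eps<1$, eventually $\PP\{S\ge\T_A^+(r)-\eps\|S\|_{L_r}\}\ge e^{-(1+\eps)r}$.
\end{prop}

\begin{proof}
Now $P$ denotes the law of $\xi$, and $K=\log r$. Take an optimal strategy $(x,w,s)$. The gain and cost of its $(w,s)$ part satisfy the hypothesis of Lemma \ref{dual}. So there is $\lambda\in[0,\log r]$ with
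\[
\sum_i\Lambda_i^*(x_i)+\mathsf c(\lambda)\le r,\qquad x^\top Ax+\mathsf g(\lambda)\ge\T_A^+(r)-o(r).
\]
We construct a law $\nu$ such that
\begin{equation}\label{nugoal}
H(\nu|P)\le(1+\eps+o(1))r,\qquad\nu\{S\ge x^\top Ax+\mathsf g(\lambda)-C\eps r\}\to1 .
\end{equation}
Every event $E$ satisfies $\log(1/P(E))\le(H(\nu|P)+\log2)/\nu(E)$. Since $\eps$ is arbitrary, \eqref{nugoal} implies the proposition.

By Lemma \ref{linear}(b), $|\ip bz|\lesssim r[b]$ for $z\in\mathcal K_r$. Hence $\|z\|_2\lesssim r^{1/\alpha}$ and $[A^\circ z]\lesssim\|[A^\circ\xi]\|_{L_r}\lesssim1$. For $z,z'\in\mathcal K_r$ it follows that
\begin{equation}\label{body}
|z^\top Az'|\lesssim r,\qquad\|DA^\circ z\|_2\lesssim\sqrt r,\qquad\|Az\|_\infty\lesssim\theta\sqrt r .
\end{equation}
Let $\eta=\theta^{1/10}$ and $\mathcal I=\{i:|x_i|>\eta p_i\}$. By \eqref{local}, $p_i\lesssim\Lambda_i^*(x_i)/\eta^2$ for $i\in\mathcal I$.

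\textbf{Step 1: coordinates in $\mathcal I$.}
Under $\nu$ these are independent of each other and of the rest, with laws $Q_i$. Put $y_1=r^{3/(5\alpha)}$ and $y_2=r^{2/(3\alpha)}$. By symmetry, assume $x_i>0$.

If $x_i>y_1$, divide $[x_i,(1+\eps)x_i]$ into $\lceil\eps x_i\rceil$ equal intervals, and let $Q_i$ be $P_i$ conditioned on the most likely one. Since $q=o(y_1^\alpha)$, \eqref{far} gives
\[
H(Q_i|P_i)\le(1+o(1))x_i^\alpha\le(1+\eps)\Lambda_i^*(x_i).
\]

If $x_i\le y_1$, let $Q_i$ be the exponential tilt with mean $x_i$ of the restriction of $P_i$ to $[-y_2,y_2]$. Its entropy is $hx_i-\bar\Lambda(h)\ge0$, where $h>0$ is the tilt and $\bar\Lambda(h)=\log\E(e^{h\xi_i};|\xi_i|\le y_2)$. Assumption \ref{ass} gives
\[
\bar\Lambda(h)\ge(1-\eps/8)hy_2-(1+\eps/8)y_2^\alpha .
\]
If $h>(1+\eps/2)y_2^{\alpha-1}$, this is at least $\eps hy_2/8>hx_i$, which is impossible. So $h'=h/(1+\eps)$ satisfies $h'|z|\le(1-\eps/4)|z|^\alpha$ for $|z|>y_2$. Consequently $\Lambda_i(h')\le\bar\Lambda(h')+p_i/r$. By H\"older's inequality, $(1+\eps)\bar\Lambda(h')\le\bar\Lambda(h)$. Hence
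\[
H(Q_i|P_i)\le(1+\eps)\Lambda_i^*(x_i)+2p_i/r\le(1+\eps+o(1))\Lambda_i^*(x_i).
\]

The variance of $Q_i$ is at most $1$ in the first case. In the second it is at most $y_2^{2-\alpha}\E_{Q_i}|\xi_i|^\alpha\lesssim\theta^{-4/3}(H(Q_i|P_i)+p_i)$, by \eqref{chain} applied to $|\xi_i|^\alpha/2$. Therefore
\begin{equation}\label{V0}
V_0:=\sum_{i\in\mathcal I}(\Var_{Q_i}\xi_i+v_i)\quad\text{satisfies}\quad\theta^2V_0\lesssim\theta^{2/3}\eta^{-2}r\le\theta^{2/5}r .
\end{equation}
Let $\hat x_i$ be the mean of $Q_i$ for $i\in\mathcal I$, and $\hat x_i=x_i$ otherwise. Then $\hat x-x\in\eps\mathcal K_r$. So $\hat x^\top A\hat x\ge x^\top Ax-C\eps r$, and $\hat x$ obeys the bounds \eqref{body}.

\textbf{Step 2: the other coordinates.}
All indices in this step lie outside $\mathcal I$. Let $\xi_i'=\xi_i\one\{|\xi_i|\le\log^2r\}$ and $v_i'=\E(\xi_i')^2=(1+O(1/r))v_i$. Define recursively
\[
\psi_i=\sum_{j<i}\frac{F_{ij}}{\sqrt{v_iv_j}}W_j,\qquad u_i=v_i\psi_i\one\{|\psi_i|\le\eta\},\qquad W_i=\xi_i-x_i-u_i .
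\]
Given the earlier coordinates, let $\xi_i$ have the following density with respect to $P_i$:
\[
1+\frac{x_i+u_i}{v_i'}\,\xi_i'+\lambda a_{ii}\big((\xi_i')^2-v_i'\big).
\]
This density is uniformly $1+o(1)$. By symmetry, the $W_i$ are martingale differences. Their conditional variances are $(1+O(\eta))v_i$ and their conditional fourth moments are $O(v_i)$. Rosenthal's inequality for martingales and Lemma \ref{chol} give $\E_\nu\psi_i^4\preceq\theta^2\rho_i^2$. So the errors $\Delta_i=(u_i-v_i\psi_i)/\sqrt{v_i}$ satisfy
\begin{equation}\label{Delta}
\E_\nu\|\Delta\|_2^2\le\eta^{-2}\sum_iv_i\E_\nu\psi_i^4\preceq\theta r .
\end{equation}

By the chain rule, these coordinates have relative entropy at most
\[
\frac{1+o(1)}2\Big(\sum_i\frac{\E_\nu(x_i+u_i)^2}{v_i}+\lambda^2\tau^2\Big).
\]
We have $\E_\nu(x_i+v_i\psi_i)^2/v_i\le x_i^2/v_i+(1+o(1))\sum_{j<i}F_{ij}^2$. The sum of all squared off-diagonal entries of $F$ is at most $\tr\Sigma-n-\log\det\Sigma=2\mathsf c(\lambda)-\lambda^2\tau^2$. With \eqref{Delta}, \eqref{local} and Step 1, this proves the entropy bound in \eqref{nugoal}.

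\textbf{Step 3: the value of the form.}
Write $\xi-\hat x=Z+Z'$, with $Z$ supported outside $\mathcal I$ and $Z'$ on $\mathcal I$. Let $F'$ consist of the entries $F_{ij}$ with $j<i$ and $i,j\notin\mathcal I$. Extend $W$ and $\Delta$ by zero and put $\hat W=D^{-1}W$. Then $D^{-1}Z=(I+F')\hat W+\Delta$ and $\|F'\|\preceq1$. We have
\begin{align*}
S-\hat x^\top A\hat x={}&2\ip{A^\circ\hat x}Z+2\ip{A\hat x}{Z'}+\ip{A^\circ Z'}{Z'}+2\ip{A^\circ Z}{Z'}\\
&+\sum_{i\in\mathcal I}a_{ii}\big((Z_i')^2-v_i\big)+\sum_{i\notin\mathcal I}a_{ii}(\xi_i^2-v_i-x_i^2)+\ip{A^\circ Z}Z .
\end{align*}
By \eqref{body} and \eqref{Delta}, the second moments of the first four terms are, respectively,
\[
\preceq r(1+\theta r),\qquad\lesssim\theta^2rV_0,\qquad\lesssim\theta^4V_0^2,\qquad\preceq\theta^2V_0(1+\theta r).
\]
The fifth term has $L_1$ norm $O(\theta^2V_0)$. By \eqref{V0}, all five are $o(r)$ in $\nu$-probability.

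In the sixth term, $\xi_i^2-v_i$ has conditional mean $(1+O(1/r))\lambda a_{ii}\Var\xi_i^2$ and conditional variance $O(p_i)$. Also $\sum_{i\notin\mathcal I}|a_{ii}|x_i^2\lesssim\theta^2r$, and $\mathcal I$ contributes $O(\theta^4V_0)$ to $\tau^2$. So this term is $\lambda\tau^2+o(r)$ in probability.

For the last term, let $M=(I+F')^\top B(I+F')$. Since $\|B\|\lesssim1$ and $\E_\nu\|B(I+F')\hat W\|_2^2\preceq r$, \eqref{Delta} shows that it equals $\hat W^\top M\hat W+o(r)$ in probability. The off-diagonal part of this form is a martingale with variance $\lesssim\|M\|_F^2\preceq r$. On the diagonal,
\[
M_{ii}=2\ip{Be_i}{F'e_i}+\ip{BF'e_i}{F'e_i}.
\]
This vanishes for $i\in\mathcal I$, and $|M_{ii}|\preceq v_i\rho_i^2$ by Lemma \ref{chol}. Thus $\sum_iM_{ii}\hat W_i^2$ differs from $\tr M$ by a term of size $\preceq\eta r$ and a martingale with variance $\lesssim\sum_iM_{ii}^2/v_i\preceq r$.

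Finally, Lemma \ref{chol} gives $\|F-I\|_F^2\preceq r$ and $\|F-I-F'\|_F^2\preceq\theta^2(r+V_0)$. Hence
\[
\tr M=\tr(F^\top BF)+o(r)=\mathsf g(\lambda)-\lambda\tau^2+o(r).
\]
So $S=\hat x^\top A\hat x+\mathsf g(\lambda)+o(r)$ in $\nu$-probability, which completes \eqref{nugoal}.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

It suffices to prove the inequalities eventually along any sequence of instances with $r/\log^2(e/p_*)\to\infty$, for small $\eps$, and with $C\eps$ in place of $\eps$. Here $r$ is real and $A$ is not normalized.

In an optimal strategy each of the three parts of the gain is nonnegative, since a negative part could be dropped. The cost is convex and vanishes at $(0,0,\one)$. Contracting towards this point gives
\begin{equation}\label{scale}
\G_A\big(\vartheta u,1+\vartheta(K-1)\big)\ge\vartheta^2\G_A(u,K),\qquad0<\vartheta\le1 .
\end{equation}
Choose an even $r_1\in[r+1,r+3]$ and put $T=\|S\|_{L_{r_1}}$. By Proposition \ref{upper} and \eqref{scale},
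\[
\PP\{\pm S\ge t\}\ge e^{-r_1}\quad\text{implies}\quad t\le(1+3\eps)\T_{\pm A}^+(r)+\eps T .
\]
By Lemma \ref{apriori}, the hypothesis holds with $t=cT$ for one of the two signs. Hence
\begin{equation}\label{TT}
T\lesssim\T_A(r).
\end{equation}
Since $2e^{-r_1}\le e^{-r}$, both upper bounds of the theorem follow.

Next choose an even $r_2\in[(1-2\eps)r,r/(1+\eps)]$. For large $r$, \eqref{scale} gives $\T_A^+(r_2)\ge(1-2\eps)^2\T_A^+(r)$. Proposition \ref{lower} and \eqref{TT} then give $\PP\{S\ge\T_A^+(r)-C\eps\T_A(r)\}\ge e^{-r}$. Applying this to $A$ and $-A$ proves the lower bounds. \qed

\section{Proofs of applications}

\subsection{Proof of Corollary \ref{cor1}}

Let $\mathcal M=\max_{x\in\mathcal K_r}|x^\top Ax|$. By \eqref{LM},
\begin{equation}\label{three}
\T_A(r)\le\mathcal M+\sqrt{2r\Var S}+2r\|B\| .
\end{equation}
Since $\Lambda_i\ge p_i\Lambda$, we have $\Lambda_i^*(z)\lesssim z^2/v_i$. Hence $r\|B\|\le2r\|DAD\|\lesssim\mathcal M$. Conversely, $\T_A(r)\ge\mathcal M$, and $\T_A(r)\gtrsim\sqrt{r\Var S}$ by Lemma \ref{apriori} and \eqref{TT}. This proves \eqref{twoterm}.

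For $x\in\mathcal K_r$, use \eqref{far} on the coordinates above a large constant, and $\Lambda_i^*(z)\ge c(\eps)z^2$ on the others. This gives $\|x\|_2^2\le C(\eps)r+((1+\eps)r)^{2/\alpha}$. Since $r=o(r^{2/\alpha})$ and $\eps$ is arbitrary, \eqref{best} follows from \eqref{three} and Theorem \ref{main}. The coefficient $1$ is attained by $A=e_1e_1^\top$. By the central limit theorem, $\sqrt2$ is attained by $A=I_n$ as $n\to\infty$ and then $r\to\infty$. \qed

\subsection{Proof of Corollary \ref{cor2}}

Let $\Pi_d$ be the diagonal part of $\Pi$. Then $B=v(\Pi-\Pi_d)$, $\|\Pi_d\|=o(p)$, $\|\Pi_d\|_F^2=o(pm)$ and $\tau^2=o(v^2m)$. By the inequalities of Weyl and Hoffman--Wielandt, the ordered spectra of $B$ and $v\Pi$ differ by $o(v)$ in $l_\infty$ and by $o(v\sqrt m)$ in $l_2$.

Put $T_0=v(\sqrt{rm}+r)$. By \eqref{LM}, dropping $\tau w$ and using the spectrum of $v\Pi$ changes every gain by $o(T_0)$. By convexity, the $m$ relevant $s_k$ may then be taken equal. So $\T_\Pi^+(r)$ differs from the stated maximum by $o(T_0)$.

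That maximum is $\gtrsim T_0$. A shift in the range of $\Pi$ gains $cvr$, and for $r\le m$ the choice $s=1+\sqrt{r/m}$ gains $v\sqrt{rm}$. On the other hand, $\T_{-\Pi}^+(r)\lesssim T_0$ by \eqref{LM}. The one-sided part of Theorem \ref{main} now gives the result. \qed

\appendix
\section{Proof of Proposition \ref{sharp}}

(i) Put $p=e^{-q}$. Choose $n=2^m$ with $e^{-\sqrt r}/2<np\le e^{-\sqrt r}$, so that $n\ge e^{q/2}/2$. Index the coordinates by $\mathbb F_2^m$, and set $a_{ij}=(-1)^{i\cdot j}$ for $i\ne j$ and $a_{ii}=0$. Then $\|A\|\le\sqrt n+1$.

Let $k=\lfloor\sqrt r/4\rfloor$. Choosing vectors one at a time shows that there are at least $(n2^{-k-1})^k/k!$ sets of $k$ distinct, pairwise orthogonal vectors. For each such set, consider the event that it is the support of $\delta$ and that $\zeta_i\ge r^{1/(2\alpha)}$ on it. These events are disjoint, and on each of them $S\ge k(k-1)r^{1/\alpha}$. Their total probability is at least
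\[
\frac{(np\,2^{-k-1})^k}{2\,k!}\,e^{-(1+o(1))k\sqrt r}\ge e^{-(2+o(1))k\sqrt r-k^2}>e^{-r}.
\]

Now let $x\in\mathcal K_r$. For $h\ge1$ we have $\Lambda_i(h)\le pe^{Ch^{\alpha^*}}$. So every index set $\mathcal I$ satisfies
\[
h\|x_{\mathcal I}\|_1\le r+|\mathcal I|\,p\,e^{Ch^{\alpha^*}} .
\]
Taking all indices and $h=cr^{1/(2\alpha^*)}$ gives $\|x\|_1\lesssim r^{1-1/(2\alpha^*)}$. Next take $\mathcal I=\{i:|x_i|>n^{-3/4}\}$. Then $|\mathcal I|p\lesssim rn^{-1/4}\lesssim re^{-q/8}$, and $h=cq^{1/\alpha^*}$ gives $\|x_{\mathcal I}\|_1\lesssim rq^{-1/\alpha^*}$. Therefore
\[
|x^\top Ax|\le2\|x_{\mathcal I}\|_1\|x\|_1+\|A\|\,n^{-3/4}\|x\|_1\lesssim r^{1+1/\alpha}(\sqrt r/q)^{1/\alpha^*}+1 .
\]
Finally $\tau=0$ and $\|B\|_F\lesssim np$, so by \eqref{LM} the rest of the gain is $o(1)$.

(ii) Let $v=\E\xi_1^2$ and $S=v^{-1}\sum_{l\le m}\xi_{2l-1}\xi_{2l}$. Take $r=um$, with $u>0$ small and fixed, and let $m\to\infty$. Put
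\[
\psi_1(\lambda)=\log\E e^{\lambda\xi_1\xi_2/v},\qquad\psi_0(\lambda)=-\tfrac12\log(1-\lambda^2),\qquad t_j(u)=\inf_{\lambda>0}\frac{u+\psi_j(\lambda)}\lambda ,
\]
where $\psi_0(\lambda)=\infty$ for $\lambda\ge1$. By Cram\'er's theorem, the $(1-e^{-r})$-quantile of $|S|$ is $(1+o(1))mt_1(u)$.

Here $\tau=0$, and $B$ has the eigenvalues $\pm1/2$, each $m$ times. So a choice of $s$ with cost $u'm$ gains at most $mt_0(u')$. Since $\xi_i$ is sub-gaussian, the gain of $x$ is at most $C$ times its cost. The function $t_0$ is concave and $t_0(u)\sim\sqrt{2u}$ as $u\to0$. Hence, for small $u$,
\[
\T_A(um)\le m\max_{0\le u'\le u}\{t_0(u')+C(u-u')\}=mt_0(u).
\]
But $\psi_1(\lambda)=\lambda^2/2+33\lambda^4/24+O(\lambda^6)$, whereas $\psi_0(\lambda)=\lambda^2/2+6\lambda^4/24+O(\lambda^6)$. So $t_1(u)>t_0(u)$ for small $u$, and the upper bound of Theorem \ref{main} fails. \qed

\end{document}
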